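# The Limits of Project-by-Project Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal publicly tests projects whose values to an agent are jointly normal with a common positive correlation. She then proposes a bundle, which is approved if its expected value is nonnegative. We allow any adaptive sequence of experiments, provided each concerns a single project. We characterize the principal's limiting payoff for agendas made of one headline project and many small projects of finitely many kinds. In this limit she can send any message about the common factor, but can select projects only with tests whose pass rates that message already determines. She keeps at least $1/e$ of the unrestricted persuasion payoff, and the constant is sharp at every correlation. In the examples that approach it, approval is rare and no sequence of single-project experiments does appreciably better than revealing every value. With a trial balloon and weak correlation, persuasion can win approval with probability near one while single-project experiments are held to about one half. Experiments on two projects at a time lose nothing.

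*JEL Classification:* D82, D83

## 1. Introduction

A sponsor who wants an unpopular measure enacted often surrounds it with smaller provisions that the approver likes. A legislator attaches riders to a reform, and a research director packages a moonshot with routine projects. To find out which provisions help, the sponsor has them scored, piloted or polled, usually one at a time and in public. Because the provisions come from the same source, each result also says something about the agenda as a whole.

Sapiro-Gheiler (2022) models this situation and identifies when it is best to discover a *trial balloon*, a disfavored project with high variance. That paper departs from Bayesian persuasion in two ways: an experiment concerns one project, and its form is exogenous. It considers full, noisy and sequential discovery as extensions, and leaves the sequential problem open. We ask how far all such extensions can go. We drop the second restriction entirely and allow unlimited adaptive repetition, keeping only the requirement that each experiment concern one project.

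The answer depends on two uses of information. *Pooling* combines good and mediocre realizations of the common factor so that their average is just acceptable. *Selection* finds the projects that turned out well and leaves out the rest. An unrestricted designer does both at once. Single-project tests put the two in conflict, because the number of projects that pass is public and tends to reveal the common factor.

Our first result measures this conflict exactly for agendas with one headline project and many small projects of finitely many kinds. As the number of projects grows, the principal's payoff converges to the value of a static problem (Theorem 1). In that problem she sends an arbitrary message about the common factor and then applies one pass/fail test to all projects of each kind. The test must have the same pass rate in all states that the message leaves possible.

Our second result is a sharp bound for the same limit (Theorem 2). Single-project experiments always secure a fraction $1/e$ of the unrestricted payoff, and at no positive correlation can this constant be improved. In the extremal examples, all the extra flexibility adds a vanishing fraction to the payoff from full discovery. Approval is rare in those examples, but the absolute loss can also be large. In a weakly correlated trial balloon setting, persuasion wins approval with probability tending to one, while the best sequence of single-project experiments wins it about half the time (Corollary 1).

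Two extensions locate the source of the loss. If an experiment may concern two projects, nothing is lost, whatever the size of the agenda. If the common factor need not be normal, single-project experiments guarantee no positive fraction.

## 2. Related Literature

Our benchmark is Bayesian persuasion (Kamenica and Gentzkow 2011), which in our limit becomes a problem about one posterior mean (Gentzkow and Kamenica 2016). Apart from Sapiro-Gheiler (2022), the closest work is Jia, Wang, and Xu (2026). They compare joint experiments with separate experiments, fixed in advance, when a receiver cares about the sum of all coordinates. They obtain a tight quadratic guarantee for independent coordinates, and give a correlated three-state prior under which no guarantee holds. Our bounds cover adaptive experiments, hold for normal priors, and arise from the principal's choice of bundle. Arieli, Gradwohl, and Zeng (2026) study decentralized senders with conditionally independent signals of a common state. Here the idiosyncratic components matter for payoffs, which creates the motive for selection.

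Sequential public experimentation is studied by Brocas and Carrillo (2007), Henry and Ottaviani (2019), and Ni, Shen, and Tang (2023). Our discovery rules are many-party versions of the conversations in Aumann and Hart (2003) and Paes Leme, Schneider, Shang, and Zheng (2023). The latter paper analyzes two agents with independent binary types by alternating concavification, and separates conversations from mediators. With many projects, we can replace that recursion by a static problem.

A test with a constant pass rate is a similar test in the sense of Neyman and Pearson (1933). It is also a privacy-preserving signal (Strack and Yang 2024), with the common factor as the protected characteristic. Strack and Yang's quantile signals condition on that characteristic. Our unrestricted designer can do the same, but a single-project test cannot.

The proofs borrow several tools:

- the rectangle property of communication protocols (see Bar-Yossef et al. 2004);
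- the standard symmetry between a parameter and a draw from its posterior;
- the idea of building an experiment from many weak signals (Morris and Strack 2019);
- Kemperman's one-dimensional tail inequality (Shorack and Wellner 1986, p. 797), which supplies the constant $e$;
- the one-time pad (Shannon 1949).

## 3. Model

A principal (she) and an agent (he) are symmetrically uninformed about the agent's values $v_j$ for finitely many projects. The values are jointly normal, and every pair has correlation $\rho\in(0,1)$. Each $v_j$ is therefore an increasing affine function of
$$x_j=\Theta+\xi_j,\qquad \Theta\sim N(0,s^2),\qquad s^2=\frac{\rho}{1-\rho},$$
where the $\xi_j$ are standard normal and independent of each other and of the *common factor* $\Theta$. We write $v(S)=\sum_{j\in S}v_j$. The timing is as follows.

1. In each round $1,2,\dots$, the principal uses the public history to choose a project $j$ and an experiment. The experiment publishes a real-valued signal whose distribution, given $v$ and the history, depends on $v$ only through $v_j$.
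2. After the whole transcript $T$ is observed, she proposes a set $S$ of projects.
3. The agent approves if $\mathbb E[v(S)\mid T]\ge0$.
4. She receives the total weight of $S$ if he approves, and zero otherwise.

We call a strategy in the first step a *discovery rule*. Projects may be revisited, and uninformative experiments allow stopping and public randomization. Exact, noisy, full and sequential discovery are all special cases. Since the empty set is always approved, we consider only approved proposals.

A *large agenda* is a sequence of such games, indexed by $n$, with all other parameters fixed. There is a *headline* project $0$ with weight $w_0$ and value
$$v_0=-cn+\sigma_0x_0,\qquad c>0.$$
There are also $K$ classes $J_1,\dots,J_K$ of $n$ projects each. A project $j\in J_k$ has weight $w_k/n$ and value $v_j=\mu_k+\sigma_kx_j$. All $\sigma_k$ are positive, and $w_0,\dots,w_K$ are nonnegative and sum to one.

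Let $V_n$ be the supremum of the principal's expected payoff over discovery rules. Let $V_n^*$ be the supremum over all experiments on the vector $v$, and let $V_n^F$ be her payoff from full discovery. Thus $V_n^F\le V_n\le V_n^*$. Throughout, $\xi$ is standard normal with density $\phi$ and distribution function $\Phi$.

## 4. Project-by-Project Discovery

We first describe the unrestricted benchmark, then characterize the value of discovery, and finally compare the two. The text gives the ideas, and Appendix A contains the proofs.

### 4.1. The Unrestricted Benchmark

Summarize a proposal by the fraction $q_k$ of each class that it contains and the indicator $a$ that it contains the headline. Its payoff is
$$\pi(q,a)=w_0a+\sum_{k=1}^Kw_kq_k .$$
Choosing the best fraction $q$ of a class contributes idiosyncratic value $I(q)=\phi(\Phi^{-1}(q))$ per project in the class, where $I(0)=I(1)=0$.

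An *unrestricted plan* is a random message $Y=(q,a)\in[0,1]^K\times\{0,1\}$, jointly distributed with $\Theta$, such that
$$\mathbb E[b\mid Y]\ge0,\qquad b=\sum_k\big[q_k(\mu_k+\sigma_k\Theta)+\sigma_kI(q_k)\big]-ac.\tag{1}$$
Let $W^*$ be the supremum of $\mathbb E\pi$ over these plans.

**Proposition 1** (Unrestricted Persuasion). *In every large agenda, $V_n^*\to W^*$. The limit can be approached by revealing the differences $x_j-x_0$ and then running one experiment on project $0$.*

The differences identify the best projects and say nothing about $\Theta$. The designer can therefore select perfectly and still pool as she wishes.

### 4.2. Pooling versus Selection

A *screen* is a measurable function $h:\mathbb R\to[0,1]$, which passes project $j$ with probability $h(x_j)$. Its *pass rate* and *selection gain* in state $\theta$ are
$$P_h(\theta)=\mathbb E\,h(\theta+\xi),\qquad G_h(\theta)=\mathbb E[\xi\,h(\theta+\xi)]=P_h'(\theta).$$

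A *screening plan* is a random message $Y=(h,q,a)$, jointly distributed with $\Theta$, that specifies a screen $h_k$ for each class and satisfies two conditions. The first is *parity*:
$$P_{h_k}(\Theta)=q_k\quad\text{almost surely, for every }k.\tag{2}$$
The second is *obedience*:
$$\mathbb E[b\mid Y]\ge0,\qquad b=\sum_k\big[q_k(\mu_k+\sigma_k\Theta)+\sigma_kG_{h_k}(\Theta)\big]-ac.\tag{3}$$
Let $W$ be the supremum of $\mathbb E\pi$ over screening plans.

**Theorem 1** (The Value of Discovery). *In every large agenda, $V_n\to W$.*

For the upper bound, consider two values of the common factor that both remain plausible after the transcript. Their likelihood ratio is a product with one term per project. One might hope to offset good news on some projects with bad news on others. We show that this is impossible on a large scale: the terms average to one, and so do their reciprocals, so nearly every term is close to one. In the limit, the same screen then describes selection in both states.

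For the lower bound, the principal uses many weak tests to send the desired message about $\Theta$. She then screens the remaining projects. Small adaptive corrections to the screen keep the accumulating results from undoing the pool.

Parity is a demanding condition. A cutoff screen has a strictly increasing pass rate, so it reveals $\Theta$. More generally, every screen has $|P_h''|\le\mathbb E(\xi^2-1)^+=2\phi(1)<1/2$, and Taylor's theorem gives
$$P_h(\theta)=P_h(\theta'),\ \ \theta\ne\theta'\quad\Longrightarrow\quad|G_h(\theta)|\le\frac{|\theta-\theta'|}{4}.\tag{4}$$
Pooling two nearby states thus destroys almost all of the gain from selection.

### 4.3. How Far Discovery Can Be Improved

A *headline agenda* is a large agenda with $K=1$, $\sigma_0=\sigma_1=1$, $\mu_1=\mu$ and $w_0=1$. The principal wants only the headline, and uses the other projects to compensate the agent for it.

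Let $R(y)=\mathbb E(y+\xi)^+$ be the compensation per project available from perfect selection when $\mu+\Theta=y$. Define $y_c$ and $z$ by
$$R(y_c)=c,\qquad z=\frac{y_c-\mu}{s}.$$
For $z\ge0$, let $\Psi(z)$ be the probability of the upper tail on which a standard normal variable has mean $z$, with $\Psi(0)=1$.

**Theorem 2** (The Cost of Testing One Project at a Time).

1. *In every large agenda, $W\ge W^*/e$.*
2. *In a headline agenda with $z\ge0$, we have $V_n^F\to\Phi(-z)$ and $W^*=\Psi(z)$. If also $s\le1+z$, then*
$$\Phi(-z)\le W\le\Big(1+\frac{Cs}{1+z}\Big)\Phi(-z),$$
*where $C$ depends only on $c$.*
3. *For every $\rho\in(0,1)$, the infimum of $W/W^*$ over large agendas with correlation $\rho$ is exactly $1/e$.*

The quantity $s/(1+z)$ measures how far the common factor typically exceeds its threshold when full discovery succeeds. When it is small, the good states available for pooling lie close to the marginal bad states. An unrestricted designer still pools them profitably. By (4), a principal who tests one project at a time would have to give up selection, and then even the good states could not pay for the headline. Full discovery is therefore nearly optimal among all discovery rules.

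When $\mu=0$, the headline is the only disfavored project and has weakly the highest variance. This is the many-project trial balloon setting of Sapiro-Gheiler (2022, Proposition 6).

**Corollary 1** (Trial Balloons). *Consider headline agendas with $\mu=0$.*

1. *If $c=1/\sqrt{2\pi}$, then $W^*=1$ for every $\rho$. As $\rho\to0$, we have $W\to1/2$, and the limiting payoff from discovering only the trial balloon tends to $0$.*
2. *For fixed $c>1/\sqrt{2\pi}$, we have $W/W^*\to1/e$ as $\rho\to0$.*
3. *For fixed $\rho$, we have $W/W^*\to1$ and $W/\Phi(-z)\to e$ as $c\to\infty$.*

In the last case, the headline passes only when nearly every small project is good. Selection is then unnecessary, and adaptive testing recovers the whole gain from persuasion. Flexible experiments are thus most useful to a sponsor who would propose her entire agenda anyway.

## 5. Extensions

We now vary the scope of an experiment and the distribution of the common factor.

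### 5.1. Testing Two Projects at Once

Proposition 1 shows that pairwise comparisons suffice in large agendas. A more artificial construction works at every size.

**Proposition 2** (Pairs Suffice). *Take any finite set of projects with nonnegative weights, and any prior with a density and finite mean. If each experiment may depend on two projects, the supremum of the principal's payoff equals her unrestricted persuasion payoff.*

The distant digits of one project's value serve as an encryption key. Pairwise experiments publish the other values in encrypted form, and a final experiment on the first project decodes them and issues a recommendation.

### 5.2. A Non-Normal Common Factor

The upper bound in Theorem 1 requires only that $\Theta$ have finite variance. The guarantee of $1/e$ depends on its shape.

**Proposition 3** (No Distribution-Free Guarantee). *For every $\varepsilon\in(0,1)$, there is a headline agenda, modified so that $\Theta$ takes two values, in which $V_n^*\to1$ and $V_n\to\varepsilon$.*

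The projects in this example remain positively correlated, and are independent normals given $\Theta$. The failure that Jia, Wang, and Xu (2026) find for separate experiments under correlation therefore occurs in the bundling problem even with unlimited adaptivity.

## 6. Conclusion

In large agendas, public testing of individual projects can convey any message about the common factor, but can select projects only at pass rates that the message already determines. This constraint costs up to a factor of $e$, and in our extremal examples it leaves almost nothing to gain over full discovery. These results take $n\to\infty$ first and hold the headline's variance fixed. We do not determine the worst-case loss for a given finite number of projects, or for a headline whose uncertainty is comparable to that of the rest of the agenda.

## References

Arieli, I., R. Gradwohl, and Y. Zeng (2026). Work on decentralized persuasion, as described in Jia, Wang, and Xu (2026, Section 1.4).

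Aumann, R. J., and S. Hart (2003). "Long Cheap Talk." *Econometrica* 71.

Bar-Yossef, Z., T. S. Jayram, R. Kumar, and D. Sivakumar (2004). "An Information Statistics Approach to Data Stream and Communication Complexity." *Journal of Computer and System Sciences* 68.

Brocas, I., and J. D. Carrillo (2007). "Influence through Ignorance." *RAND Journal of Economics* 38.

Gentzkow, M., and E. Kamenica (2016). "A Rothschild–Stiglitz Approach to Bayesian Persuasion." *American Economic Review* 106.

Henry, E., and M. Ottaviani (2019). "Research and the Approval Process: The Organization of Persuasion." *American Economic Review* 109.

Jia, S., K. Wang, and R. Xu (2026). "Persuasion by Parts." arXiv:2611.02845.

Kamenica, E., and M. Gentzkow (2011). "Bayesian Persuasion." *American Economic Review* 101.

Morris, S., and P. Strack (2019). "The Wald Problem and the Relation of Sequential Sampling and Ex-Ante Information Costs." Working paper.

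Neyman, J., and E. S. Pearson (1933). "On the Problem of the Most Efficient Tests of Statistical Hypotheses." *Philosophical Transactions of the Royal Society A* 231.

Ni, B., W. Shen, and P. Tang (2023). "Sequential Persuasion Using Limited Experiments." arXiv:2303.10619.

Paes Leme, R., J. Schneider, H. Shang, and S. Zheng (2023). "Bayesian Conversations." arXiv:2307.08827.

Sapiro-Gheiler, E. (2022). "Discovery through Trial Balloons." arXiv:2211.02743.

Shannon, C. E. (1949). "Communication Theory of Secrecy Systems." *Bell System Technical Journal* 28.

Shorack, G. R., and J. A. Wellner (1986). *Empirical Processes with Applications to Statistics.* Wiley.

Strack, P., and K. H. Yang (2024). "Privacy-Preserving Signals." *Econometrica* 92.

## Appendix A: Proofs

We write $P_g(\theta)=\mathbb E\,g(\theta+\xi)$ for any $g$ of polynomial growth. Screens that agree almost everywhere are identified. With the weak\* topology of $L^\infty$, they form a compact metrizable space. Both $P_h(\theta)$ and $G_h(\theta)$ are jointly continuous in $(h,\theta)$, because their integration kernels vary continuously in $L^1$.

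In either kind of plan, $q=0$ forces $b=-ac$ and hence $a=0$. We call this message *null*. Our first lemma makes obedience strict for all other messages.

**Lemma 1** (Slack). *For every plan and $\varepsilon>0$, there are $\gamma>0$ and a plan of the same kind, with payoff at most $\varepsilon$ lower, in which $\mathbb E[b\mid Y]\ge\gamma$ whenever $Y$ is not null.*

*Proof.* For $\eta\in(0,1)$, replace $\Theta$ by $\Theta+\eta$ and each screen $h_k$ by $h_k(\cdot-\eta)$. Call the new message $Y^\eta$. Parity and selection gains are preserved, and $b$ becomes $b_\eta=b+\eta\bar q$, where $\bar q=\sum_k\sigma_kq_k$.

Let $D=\{\Theta\le\eta^{-1/2}\}$. Since $|b_\eta|\le C(1+|\Theta|)$ for a constant $C$,
$$\mathbb E[b_\eta1_D\mid Y]\ge\eta\bar q-C\,\mathbb E[(1+|\Theta|)1_{D^c}\mid Y].$$
The last term is $o(\eta)$ in $L^1$. Fix $\beta>0$ and let $E=\{\mathbb E[b_\eta1_D\mid Y]\ge\beta\eta\}$. Then $\mathbb P(\bar q\ge2\beta,\,E^c)\to0$ as $\eta\to0$.

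The density $f$ of $\Theta$ satisfies $\zeta f(\theta)\le f(\theta+\eta)$ for $\theta\le\eta^{-1/2}$, where
$$\zeta=\exp\big(-(2\sqrt\eta+\eta^2)/(2s^2)\big)\to1.$$
Restrict the law of $(\Theta+\eta,Y^\eta)$ to $D\cap E$ and multiply it by $\zeta$. Its first marginal is then at most the prior. Assign the remaining prior mass to the null message.

The result is a plan with slack $\gamma=\beta\eta$. As $\eta\to0$, its payoff loss is at most $\mathbb P(0<\bar q<2\beta)+o(1)$. Choose $\beta$ small and then $\eta$ small. ∎

### Proof of Proposition 1

For the upper bound, note that $I(q)=\inf_y\{yq+\mathbb E(\xi-y)^+\}$. For any proposal $S$ and any $y$,
$$\frac1n\sum_{j\in S\cap J_k}\xi_j\le yq_k+\frac1n\sum_{j\in J_k}(\xi_j-y)^+ .$$
The left side is thus at most $I(q_k)+\int|F_n-\Phi|$, where $F_n$ is the empirical distribution function of the $\xi_j$ in $J_k$. The integral has expectation at most $n^{-1/2}\int\sqrt{\Phi(1-\Phi)}\to0$.

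Let $Y_n=(q,a)$ summarize the approved proposal under any sequence of experiments, and define $b_n$ by (1). Then $\mathbb E[b_n\psi(Y_n)]\ge-o(1)$ for every continuous $\psi$ with values in $[0,1]$. The $b_n$ are bounded in $L^2$, so every limit in law of $(\Theta,Y_n)$ is an unrestricted plan. Hence $\limsup V_n^*\le W^*$.

For the lower bound, take a plan with slack $\gamma$. Let bars denote averages over all projects. Revealing the differences reveals $e_j=x_j-\bar x=\xi_j-\bar\xi$, and the vector $e$ is independent of $(\Theta,\bar\xi)$.

The vector $x$ is now a function of $x_0$ and the history. An experiment on project $0$ can therefore draw an unpublished $\tilde\Theta$ from the law of $\Theta$ given $x$, and publish $Y$ drawn according to the plan given $\tilde\Theta$. Since $(\tilde\Theta,x)$ has the law of $(\Theta,x)$, we may identify $\tilde\Theta$ with $\Theta$. Then
$$\mathbb E[x_j\mid Y,e]=\mathbb E[\Theta\mid Y]+e_j.$$
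Propose the projects $j\in J_k$ with $e_j\ge\Phi^{-1}(1-q_k)$, and add the headline if $a=1$. By the law of large numbers, the proposal's weight tends to $\pi(q,a)$ and its expected value divided by $n$ tends to $\mathbb E[b\mid Y]$. The latter is at least $\gamma$ for non-null messages, so the rejection probability vanishes. Lemma 1 completes the proof. ∎

### Proof of Theorem 1

We prove the two inequalities separately, each with two lemmas. The upper bound uses no property of the law of $\Theta$ except finite variance.

**Lemma 2** (Product Structure). *For every discovery rule there are $T$-measurable probability measures $\nu_j$ with the following property. Define*
$$\ell_j(\theta)=\int e^{\theta x-\theta^2/2}\,\nu_j(dx),\qquad\nu_j^\theta(dx)=\frac{e^{\theta x-\theta^2/2}}{\ell_j(\theta)}\,\nu_j(dx).$$
*Then $\nu_j^\Theta$ is the law of $x_j$ given $(\Theta,T)$.*

*Proof.* Let $\mathbb P_\theta$ be the law of $(x,T)$ given $\Theta=\theta$. Under $\mathbb P_0$ the $x_j$ are independent. Suppose they are independent given the history so far, and project $j$ is tested next. Then $x_j$ and the new signal are jointly independent of the other coordinates, so independence survives the round. By martingale convergence it also holds given $T$.

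Let $\nu_j$ be the conditional marginals under $\mathbb P_0$. Almost surely $\ell_j$ is finite at all integers, and hence everywhere. The law of $T$ given $x$ does not depend on $\theta$, so $d\mathbb P_\theta/d\mathbb P_0=\prod_je^{\theta x_j-\theta^2/2}$. Bayes's rule gives the claim. ∎

Draw $\Theta'$ from the law of $\Theta$ given $T$, independently of $(\Theta,x)$ given $T$. Then $(\Theta,\Theta',T)$ and $(\Theta',\Theta,T)$ have the same law. Put $L_j=\ell_j(\Theta')/\ell_j(\Theta)$.

**Lemma 3** (Evidence Cannot Offset). *For every sequence of discovery rules and every class $k$,*
$$\frac1n\sum_{j\in J_k}|L_j-1|\to0\quad\text{in probability.}$$

*Proof.* All sums are over $J_k$. For fixed $d$, Lemma 2 gives
$$\frac{\ell_j(\Theta+d)}{\ell_j(\Theta)}=\mathbb E\big[e^{d\xi_j-d^2/2}\mid\Theta,T\big].$$
On the event $|\Theta'-\Theta|\le A$, it follows that
$$\Big|\frac1n\sum L_j-1\Big|\le\mathbb E[\Delta_n\mid\Theta,T],\qquad\Delta_n=\sup_{|d|\le A}\Big|\frac1n\sum e^{d\xi_j-d^2/2}-1\Big|.$$
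The expression inside the supremum vanishes at $d=0$. Its derivative is an average of independent mean-zero variables whose variances are bounded for $|d|\le A$. Integrating the derivative gives $\mathbb E\Delta_n=O(n^{-1/2})$.

Both $\Theta$ and $\Theta'$ have the prior law, so $\Theta'-\Theta$ is tight. Hence $\frac1n\sum L_j\to1$ in probability. Exchanging $\Theta$ and $\Theta'$ gives $\frac1n\sum L_j^{-1}\to1$. By Cauchy–Schwarz,
$$\Big(\frac1n\sum|L_j-1|\Big)^2\le\Big(\frac1n\sum L_j\Big)\Big(\frac1n\sum(L_j+L_j^{-1}-2)\Big)\to0.\qquad∎$$

**The upper bound.** Choose rules and approved proposals $S$ whose payoffs tend to $\limsup V_n$ along a subsequence. Let $(q^n,a^n)$ summarize $S$, and define
$$\alpha_k^n=\frac1n\sum_{j\in S\cap J_k}\nu_j^\Theta,\qquad\hat\alpha_k^n=\frac1n\sum_{j\in S\cap J_k}\nu_j^{\Theta'},\qquad m_k^n=\int x\,d\alpha_k^n .$$

We record three facts. Let $f\ge0$ be continuous with compact support. First, Lemma 2 and the law of large numbers give
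$$\int f\,d\alpha_k^n\le\mathbb E\Big[\frac1n\sum_{j\in J_k}f(x_j)\,\Big|\,\Theta,T\Big]=P_f(\Theta)+o_{\mathbb P}(1).\tag{5}$$
Second, put $r(x)=\phi(x-\Theta')/\phi(x-\Theta)$. Then $r\,\nu_j^\Theta=L_j\nu_j^{\Theta'}$, so Lemma 3 gives
$$\Big|\int fr\,d\alpha_k^n-\int f\,d\hat\alpha_k^n\Big|\le\frac{\|f\|_\infty}{n}\sum_{j\in J_k}|L_j-1|=o_{\mathbb P}(1).\tag{6}$$
Third,
$$\mathbb E\int x^2\,d\alpha_k^n\le1+\mathbb E\Theta^2.\tag{7}$$

Sub-probability measures on $\mathbb R$ form a compact metrizable space in the vague topology. By (7), the vector $(\Theta,\Theta',\alpha^n,\hat\alpha^n,q^n,a^n,m^n)$ is tight. Pass to a further subsequence that converges in law, and drop the superscript for the limit.

Apply (5) to a countable dense family of functions $f$. This shows that $\alpha_k(dx)=h_k(x)\phi(x-\Theta)\,dx$ for a random screen $h_k$. By (6),
$$\hat\alpha_k(dx)=h_k(x)\phi(x-\Theta')\,dx$$
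with the same screen. In particular, $(h,q,a)$ is a measurable function of $Z=(\Theta',\hat\alpha,q,a)$.

By (7), the mass and first absolute moment of $\alpha_k^n$ outside $[-A,A]$ are $O(1/A)$ in expectation, uniformly in $n$. Mass and first moment therefore pass to the limit:
$$q_k=P_{h_k}(\Theta),\qquad m_k=q_k\Theta+G_{h_k}(\Theta).$$
The first identity is parity.

For obedience, let $b^n=\sum_k(\mu_kq_k^n+\sigma_km_k^n)-a^nc$. This is a function of $(\Theta,T)$, and approval implies
$$\mathbb E[b^n\mid T]\ge-\frac{\sigma_0}{n}\,\mathbb E[|x_0|\mid T].$$
The vector $Z^n=(\Theta',\hat\alpha^n,q^n,a^n)$ is a function of $(\Theta',T)$, so it is independent of $b^n$ given $T$. Hence $\mathbb E[b^n\psi(Z^n)]\ge-O(1/n)$ for every continuous $\psi$ with values in $[0,1]$.

By (7), $b^n$ is bounded in $L^2$, and its limit is the variable $b$ in (3). Thus $\mathbb E[b\mid Z]\ge0$, which implies obedience. The limit is a screening plan with payoff $\limsup V_n$, so $\limsup V_n\le W$.

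We now turn to the construction. The next lemma sends an arbitrary finite message about $\Theta$ while revealing almost nothing else about it.

**Lemma 4** (Sending a Message). *Let $m\in\{1,\dots,M\}$ be jointly distributed with $\Theta$, and let $\varepsilon>0$. There is a finite adaptive sequence of screens on a fixed list of distinct projects, with transcript $T_1$, a decoder $\hat m(T_1)$, and distributions $Q_i$ supported on $\{\hat m=i\}$, with the following property. The law of $(\Theta,T_1)$ is within $\varepsilon$ in total variation of the law obtained by drawing $(\Theta,m)$ and then drawing $T_1$ from $Q_m$.*

*Proof.* Let $p_i(\theta)=\mathbb P(m=i\mid\Theta=\theta)$. By smoothing and mixing with the uniform distribution, we may assume the $p_i$ are continuous and positive. This changes the joint law arbitrarily little.

Consider an ideal experiment with parameters $\kappa\in(0,1/4]$ and $L>M$. It draws $m$, and for each $i$ emits a block of $\lceil L/\kappa^2\rceil$ independent bits with mean $\frac12+\kappa1\{m=i\}$. Let $\hat m$ be the block with the most ones. By Chebyshev's inequality, $\mathbb P(\hat m\ne i\mid m=i)\le M/L$. Let $Q_i$ be the law of the bits given $m=\hat m=i$. The ideal experiment is then within $M/L$ of the required law.

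Given $\Theta=\theta$ and the earlier bits, the next bit in block $i$ has mean $\frac12+\kappa f(\theta)$, where
$$f=\frac{\lambda_ip_i}{\sum_l\lambda_lp_l}.$$
Here $\lambda$ is the probability vector proportional to the likelihoods of the earlier bits under the $M$ messages. As $i$ and $\lambda$ vary, these functions lie in a compact subset of $C[-A,A]$ that does not depend on $\kappa$.

The functions $P_g$ with $g$ bounded are dense in $C[-A,A]$. Indeed, $g\mapsto P_g$ preserves the leading term of a polynomial, so it maps polynomials onto polynomials. Truncating $g$ far from the origin changes $P_g$ little on $[-A,A]$. By compactness, for each $\delta>0$ there is $\Gamma$ such that every $f$ above has a $g$ with $|g|\le\Gamma$ and $|P_g-f|\le\delta$ on $[-A,A]$.

Take $\kappa\le1/(2\Gamma)$, and generate each bit by applying the screen $\frac12+\kappa g$ to a fresh project. For $|\theta|\le A$, the relative entropy of this bit from the ideal bit is at most $\kappa^2\delta^2/(3/16)$. By the chain rule, the total is at most $6M(L+1)\delta^2$. Pinsker's inequality bounds the overall error by
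$$\frac ML+\mathbb P(|\Theta|>A)+\delta\sqrt{3M(L+1)}.$$
Choose $L$ and $A$ large, and then $\delta$ small. ∎

**Lemma 5** (Preserving a Pool). *Start from any belief about $\Theta$ and any finite list of untested projects. Let the screens $h_k$ take values in $[\varepsilon,1-\varepsilon]$, let $|g|\le\Gamma$, and put $\tau=\varepsilon/\Gamma$ and $X=P_g(\Theta)$. Each project of class $k$ can be tested once, with an adaptively chosen screen within $\varepsilon$ of $h_k$, so that the resulting transcript $T_2$ satisfies*
$$\mathbb E\big(\mathbb E[X\mid T_2]-\mathbb EX\big)^2\le\frac1{\tau^2}\sum_k\operatorname{Var}P_{h_k}(\Theta).$$

*Proof.* Suppose the next project is in class $k$, and compute moments under the current posterior. If
$$|\operatorname{Cov}(X,P_{h_k}(\Theta))|\le\tau\operatorname{Var}X,$$
use the screen $h_k+\beta g$, where $\beta=-\operatorname{Cov}(X,P_{h_k}(\Theta))/\operatorname{Var}X$. Set $\beta=0$ if the variance is zero. This is a valid screen because $|\beta g|\le\varepsilon$. Its pass rate $P_{h_k}(\Theta)+\beta X$ is uncorrelated with $X$, so the binary outcome leaves the posterior mean of $X$ unchanged.

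Once the displayed condition fails, use the unmodified screens for all remaining projects. At the history where it first fails, Cauchy–Schwarz gives
$$\operatorname{Var}X\le\tau^{-2}\sum_k\operatorname{Var}P_{h_k}(\Theta).$$
The mean square of all later movement in the posterior mean of $X$ is at most this conditional variance of $X$. Take expectations and use the law of total variance. ∎

**The lower bound.** Fix a screening plan $Y$ with slack $\gamma$, and fix $\varepsilon\in(0,1/2)$. Below, $C$ denotes constants that depend only on the parameters of the agenda. Define
$$g_h(x)=\sum_k(\mu_k+\sigma_kx)h_k(x),\qquad\omega(x)=1+\sum_k(|\mu_k|+\sigma_k|x|).$$
Then $|g_h|\le\omega$, and parity gives $b=P_{g_h}(\Theta)-ac$. Choose $A$ with $\mathbb E[\omega(x_j)1\{|x_j|>A\}]\le\varepsilon$. Put $\Gamma=\omega(A)$ and $\tau=\varepsilon/\Gamma$.

*Step 1: a finite message.* Partition the non-null messages into finitely many cells of small diameter, with $a$ constant on each. Let $m$ be the index of the cell containing $Y$, with $m=0$ for the null message, and pick a representative of each cell. As the diameters shrink, the representative converges to $Y$. By continuity and dominated convergence, its pass rates and the value $P_{g_h}(\Theta)$ converge in $L^2$ to those of $Y$.

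Apply the map $y\mapsto\varepsilon+(1-2\varepsilon)y$ to the screens and fractions of each representative, and call the result $(h^m,q^m,a^m)$. Put $g^m=g_{h^m}1_{[-A,A]}$ and $X^m=P_{g^m}(\Theta)$. For a fine enough partition,
$$\mathbb E[\pi(q^m,a^m)1\{m\ne0\}]\ge\mathbb E\pi(q,a)-C\varepsilon,\tag{8}$$
$$\mathbb E\sum_k\big(P_{h_k^m}(\Theta)-q_k^m\big)^2\le\tau^2\varepsilon^2,\tag{9}$$
$$\mathbb E\big[(\gamma+a^mc-\mathbb E[X^m\mid m])^+1\{m\ne0\}\big]\le C\varepsilon.\tag{10}$$
For (10), we used $\mathbb E[b\mid m]\ge\gamma$ when $m\ne0$, together with $\mathbb E|X^m-a^mc-b|\le C\varepsilon$.

*Step 2: sending it.* Apply Lemma 4, which uses a number of projects that does not depend on $n$. The integrands in (8) and (9) are bounded. With conditioning on $T_1$, the left side of (10) is a sum over transcripts of positive parts of integrals of a bounded function. All three expressions are therefore Lipschitz in the law of $(\Theta,T_1)$ under total variation, with constants independent of the transcript's length.

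We may thus assume that (8)–(10) hold with $\hat m$ in place of $m$, with conditioning on $T_1$, and with the error terms doubled.

*Step 3: screening.* If $\hat m=0$, propose nothing. Otherwise apply Lemma 5 to the remaining small projects, using $h^{\hat m}$, $g^{\hat m}$ and the posterior given $T_1$. Let $S$ consist of the projects that pass, together with the headline if $a^{\hat m}=1$. The expectations below are restricted to $\{\hat m\ne0\}$. By Lemma 5 and (9),
$$\mathbb E\big|\mathbb E[X^{\hat m}\mid T]-\mathbb E[X^{\hat m}\mid T_1]\big|\le2\varepsilon.$$

Center $1\{j\text{ passes}\}$ and $v_j1\{j\text{ passes}\}$ at their conditional means given $\Theta$, the earlier values and the earlier outcomes. This gives martingale differences with bounded second moments, so their averages vanish in $L^2$. Each screen is within $\varepsilon$ of $h_k^{\hat m}$. Together with (9) and the choice of $A$, this yields
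$$\mathbb E\Big|\frac{|S\cap J_k|}{n}-q_k^{\hat m}\Big|+\mathbb E\Big|\frac{v(S)}n-X^{\hat m}+a^{\hat m}c\Big|\le C\varepsilon+o(1).$$

Combining the last two displays with (10) gives
$$\mathbb E\big(\gamma-\mathbb E[v(S)\mid T]/n\big)^+\le C\varepsilon+o(1).$$
The rejection probability is therefore at most $C\varepsilon/\gamma+o(1)$. By (8),
$$\liminf V_n\ge\mathbb E\pi(q,a)-C\varepsilon(1+1/\gamma).$$
Let $\varepsilon\to0$ and apply Lemma 1. ∎

### Proof of Theorem 2

*Part 1.* Define
$$u(\theta)=\max\Big\{\pi(q,a):\sum_k\big[q_k(\mu_k+\sigma_k\theta)+\sigma_kI(q_k)\big]\ge ac\Big\}.$$
This function is nonnegative, nondecreasing and upper semicontinuous. Choose a maximizer measurably as a function of $\Theta$, and use the screens $h_k(x)=1\{x\ge\Theta+\Phi^{-1}(1-q_k)\}$. This is a screening plan, so $W\ge\mathbb Eu(\Theta)$.

In an unrestricted plan, (1) gives $\pi\le u(\bar\Theta)$, where $\bar\Theta=\mathbb E[\Theta\mid Y]$. It remains to apply Kemperman's inequality, whose short proof we recall. Fix $y$, and let $\lambda$ be the hazard rate of $\Theta$ at $y$. Log-concavity gives $\mathbb P(\Theta\ge y+d)\le e^{-\lambda d}\,\mathbb P(\Theta\ge y)$ for all real $d$. By Jensen's inequality,
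$$\mathbb P(\bar\Theta\ge y)\le\mathbb E\big(1+\lambda(\Theta-y)\big)^+=\lambda\int_{y-1/\lambda}^\infty\mathbb P(\Theta\ge x)\,dx\le e\,\mathbb P(\Theta\ge y).$$
Integrating over the upper level sets of $u$ gives $W^*\le e\,\mathbb Eu(\Theta)\le eW$.

*Part 2.* Full discovery secures the headline exactly when $v_0+\sum_{j\in J_1}v_j^+\ge0$. Divided by $n$, this sum tends to $R(\mu+\Theta)-c$. Hence $V_n^F\to\Phi(-z)$, and Theorem 1 gives $W\ge\Phi(-z)$.

Since $\max_q\{qy+I(q)\}=R(y)$, an unrestricted plan can include the headline exactly when $\mathbb E[\Theta\mid Y]\ge sz$. Among events of a given probability, the upper tail has the highest mean. Thus $W^*=\Psi(z)$.

Now take any screening plan. Put
$$U=\mu+\Theta-y_c,\qquad\eta=\frac{c-y_c^+}{2}>0,\qquad\lambda=\Phi(y_c-\eta).$$
The constants $\eta$ and $\lambda$ depend only on $c$. On $\{a=1\}$ we have $b\le R(y_c+U)-c$. Since $R'=\Phi$, on that event
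$$b\le U\ \text{ if }U\ge0,\qquad b\le-\lambda\min\{|U|,\eta\}\ \text{ if }U<0.\tag{11}$$
Obedience on $\{a=1\}$ therefore gives
$$\mathbb P(a=1,\ U<-\eta)\le\frac{\mathbb EU^+}{\lambda\eta}.\tag{12}$$

Let $E$ be the event, determined by $Y$, that $a=1$ and $\mathbb P(-\eta\le U<0\mid Y)>0$. Up to a null set, it contains $\{a=1,\,-\eta\le U<0\}$. On $E$, parity provides a state $\theta'$ with $-\eta\le\mu+\theta'-y_c<0$ and $P_h(\theta')=q$. If also $0\le U\le\eta$, then $0<\Theta-\theta'\le2\eta$. In that case (4) gives $G_h(\Theta)\le\eta/2$, and so
$$b\le(y_c^++\eta)+\eta/2-c<0.$$
On $E$, then, only states with $U>\eta$ can contribute positive surplus. Obedience on $E$ and (11) give, for every $\delta>0$,
$$\mathbb P(a=1,\ -\eta\le U<-\delta)\le\frac{\mathbb E[U1\{U>\eta\}]}{\lambda\delta}.\tag{13}$$
From (12) and (13),
$$W\le\mathbb P(U\ge-\delta)+\frac{\mathbb E(U^+)^3}{\lambda\delta\eta^2}+\frac{\mathbb EU^+}{\lambda\eta}.$$

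Let $t=s/(1+z)\le1$. The normal hazard rate $H(y)=\phi(y)/\Phi(-y)$ is increasing, and $(1+z)/3\le H(z)\le1+z$ for $z\ge0$. Since $U=\Theta-sz$,
$$\mathbb P(U\ge-\delta)\le e^{\delta/t}\Phi(-z),\qquad\mathbb P(U>y)\le e^{-y/(3t)}\Phi(-z)\quad(y\ge0).$$
Hence $\mathbb EU^+\le3t\,\Phi(-z)$ and $\mathbb E(U^+)^3\le162t^3\,\Phi(-z)$. Taking $\delta=t^2$ gives
$$\frac{W}{\Phi(-z)}\le e^t+\frac{162t}{\lambda\eta^2}+\frac{3t}{\lambda\eta}\le1+Ct.$$

*Part 3.* We have $\Psi(z)=\Phi(-y)$, where $H(y)=z$. As $y\to\infty$, $H(y)=y+1/y+O(y^{-3})$. Therefore
$$\log\frac{\Psi(z)}{\Phi(-z)}=\int_y^zH(x)\,dx\to1\quad\text{as }z\to\infty.\tag{14}$$
Fix $\rho$ and $c$, and let $\mu\to-\infty$. Part 2 and (14) give $W/W^*\to1/e$, which matches Part 1. ∎

### Proof of Corollary 1

If $c=1/\sqrt{2\pi}=R(0)$, then $z=0$. Theorem 2 gives $W^*=1$ and $W=1/2+O(s)$. After discovery of the trial balloon alone, each small project has posterior mean $\rho x_0$. The limiting payoff is thus $\mathbb P(\rho x_0\ge c)=\Phi(-c\sqrt{1-\rho}/\rho)$, which vanishes as $\rho\to0$.

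If $c>R(0)$, then $z=y_c/s\to\infty$ as $\rho\to0$. The second claim follows from Theorem 2 and (14).

For the third claim, use $h\equiv1$ and $a=1$ on the upper tail where $\Theta$ has mean $c$, and the null message elsewhere. This gives
$$\Psi(c/s)\le W\le W^*=\Psi(y_c/s).$$
For large $c$ we have $0\le c-y_c\le\phi(y_c)$, so $\Phi(-c/s)/\Phi(-y_c/s)\to1$. Apply (14). ∎

### Proof of Proposition 2

Number the projects $1,\dots,N$. Take any experiment, and let $p_S(v)$ be the probability that it leads to the approved proposal $S$. Then $\mathbb E[v(S)p_S(v)]\ge0$.

For each nonempty $S$, multiply $p_S$ by $1-\varepsilon$ on $\{v(S)<0\}$ and move the removed mass to the empty proposal. This costs at most a fraction $\varepsilon$ of the payoff. Since $\mathbb P(v(S)=0)=0$, every nonempty $S$ that is used now has $\mathbb E[v(S)p_S]>0$.

Let $F_j$ be the distribution function of $v_j$, and let $d_j=\lfloor MF_j(v_j)\rfloor$, where $M$ is a power of two. Replace $p_S$ by its conditional expectation given $d=(d_j)$. The payoff is unchanged. By martingale convergence, the strict inequalities persist for large $M$.

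For $j\ge2$, let $k_j$ be digit number $r+j$ in the base-$M$ expansion of $F_1(v_1)$. Test the pair $(1,j)$ and publish $y_j=d_j+k_j\bmod M$. A final experiment on project $1$ recovers $d$ from $v_1$ and $y$, and recommends $S$ with probability $p_S(d)$.

For every integrable $f(v)$ and every vector $k^0$ of digits,
$$\mathbb E[f1\{k=k^0\}]\to M^{1-N}\,\mathbb Ef\quad\text{as }r\to\infty.$$
To see this, condition on $v_1$ and approximate in $L^1$ by a function of finitely many digits of the uniform variable $F_1(v_1)$. Summing over the finitely many values of $d$ gives the same limit for $\mathbb E[f1\{y=y^0\}]$.

Take $f=v(S)p_S(d)$. For large $r$, every recommendation is approved after every realization of $y$. Since $\varepsilon$ was arbitrary, the two suprema agree. ∎

### Proof of Proposition 3

Take $\mu=0$ and $c=R(0)$, so that $y_c=0$ and $\eta=c/2$. Let $\Theta=\eta$ with probability $\varepsilon$, and $\Theta=-\varepsilon\eta$ otherwise. Then $\mathbb E\Theta=\varepsilon^2\eta>0$.

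Revealing only the differences gives posterior means $\mathbb E\Theta+e_j$ for the small projects, with $e_j$ as in the proof of Proposition 1. The average of their positive parts tends to $R(\mathbb E\Theta)>c$. Hence $V_n^*\to1$.

The upper bound in Theorem 1 still applies, as does (13), whose proof does not use the law of $\Theta$. Here $U=\Theta$ lies in $[-\eta,\eta]$. Taking $\delta<\varepsilon\eta$ in (13) shows that no screening plan includes the headline in the low state. Thus $\limsup V_n\le\varepsilon$, and full discovery attains $\varepsilon$ in the limit. ∎
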